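# Multi-Resource VNF Deployment by Repeated Halving

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zheng *et al.* showed that virtualized network functions (VNFs) with $d$ resource types can be deployed in polynomial time, at a cost no larger than that of the linear programming relaxation, using at most $d+1$ times each capacity. The result assumes a feasible relaxation, nonnegative data, and that no single demand exceeds the corresponding capacity. In this article, we prove the same guarantee under the same assumptions with a more elementary rounding. We make many copies of every VNF, split them into two balanced halves, keep the cheaper half, and repeat. The linear program is solved once. The proof is self-contained and needs no slots, matching theorem, duality or extreme points. Its only combinatorial step is to color paths and even cycles alternately.

**Index Terms**—Network function virtualization, generalized assignment, approximation algorithm, rounding

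## 1 Introduction

A cloud operator has to place each virtualized network function (VNF) on one of several platforms. A VNF consumes $d$ types of resources, such as CPU and memory, and both its consumption and its cost depend on the platform. The multi-resource VNF deployment problem (MVDP) asks for the cheapest placement that respects all capacities.

MVDP is NP-hard, and the main theorem of Zheng *et al.* [1, Theorem 3] is a $(1,d+1)$-bicriteria approximation for it. Assuming that no single demand exceeds the corresponding capacity, they round a solution of the linear programming (LP) relaxation without increasing its cost, and use at most $d+1$ times each capacity. Their proof divides platforms into slots and packs fractional VNFs into these slots. It then bounds the cost of a minimum weight matching through the Kuhn–Munkres potentials, and bounds the load by comparing consecutive slots.

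We make two contributions. The first and main one is a simpler proof of this guarantee. We start from the same LP and replace the slot-and-matching procedure with one repeated operation: divide an integer matrix by two, rounding its odd entries in pairs, one up and one down. The analysis consists of three inequalities that survive this operation. The algorithm is deterministic, runs in polynomial time for arbitrary $d$, and loses nothing in either bound.

The second is an observation on the online setting. Under the same assumptions, choosing the cheapest platform is $(1,n)$-competitive for $n$ VNFs. This already meets the $(\mathcal O(1),\mathcal O(n\log n))$ guarantee of [1, Theorem 5].

## 2 Related Work

We know of two earlier routes to the offline theorem. The first is the slot method of Shmoys and Tardos [2], which [1] follows. The theorem can also be deduced directly from [2] by replacing each normalized demand vector with its largest coordinate, a folklore device in vector packing that we use as well. Either way, the argument rests on the slot construction, the integrality of the bipartite matching polytope, and a weighted matching algorithm.

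The second route is iterative relaxation, as in Karp *et al.* [3] and Lau *et al.* [4]. In particular, Linhares *et al.* [5, Theorem 9] prove a result on matroid and knapsack constraints that contains the theorem. Such proofs can be short, but each round computes a new extreme point or null vector, and a rank and counting argument must show that some constraint can be dropped. Our rounds solve no optimization problem or linear system, and never drop a constraint.

The tools we use are known. Rounding one binary digit at a time goes back to Beck and Spencer [6] and Lovász *et al.* [7]. Doerr *et al.* [8] carry it out on matrices by pairing entries within rows and within columns, and our Lemma 1 is their pairing with each row sorted by size. Cherniavskii *et al.* [9, Section 3] also pair by size to prove a halving lemma for open shop scheduling, which they relate to earlier lemmas of Fiala and Knuth. Padding to a power of two and keeping the better half is the idea of Alon's matching algorithm [10], and Cohen [11] rounds flows with costs by scaling. Bansal *et al.* [12, Lemma 7] apply digit rounding to unrelated machines, without assignment costs and with an extra additive loss for passing to binary fractions.

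Our contribution is to combine these tools into a direct proof of the exact $(1,d+1)$ guarantee. We are not aware of an earlier proof of it along these lines.

## 3 An Optimization Framework

### 3.1 The Cloud Model

There are $m$ platforms $i$, $n$ VNFs $j$, and $d$ resource types $k$. In [1], a VNF also carries the index of its flow. That index plays no role in the optimization, so we merge it into $j$.

Placing $j$ on $i$ costs $c_{ij}\ge 0$ and consumes $r^k_{ij}\ge 0$ units of resource $k$. Platform $i$ has capacity $R^k_i>0$ for this resource, written $r^k$ in [1]. All data are rational.

A pair $(i,j)$ is *admissible* if
$$r^k_{ij}\le R^k_i\qquad\text{for all }k. \tag{1}$$
In [1], every pair is assumed admissible. The assumption is used for the first slot in the proof of Theorem 3 and is stated in Section 5. It cannot be omitted: one VNF of demand $m>d+1$ fits fractionally on $m$ platforms of capacity one, but overloads any single platform by a factor of $m$.

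We allow inadmissible pairs in the input and discard them, since no feasible deployment uses them. From now on, all matrix entries and sums range over admissible pairs. Rows correspond to platforms and columns to VNFs.

### 3.2 Problem Formulation

Write $c\cdot x=\sum_{i,j}c_{ij}x_{ij}$. The relaxation, which is program (3) of [1], is
$$
\begin{aligned}
\text{minimize}\quad & c\cdot x\\
\text{subject to}\quad & \textstyle\sum_j r^k_{ij}x_{ij}\le R^k_i && \forall i,k,\\
& \textstyle\sum_i x_{ij}\ge 1 && \forall j,\\
& x_{ij}\ge 0 && \forall i,j.
\end{aligned}\tag{2}
$$
We assume that (2) is feasible. A *deployment* is a zero-one matrix with exactly one 1 in each column. MVDP asks for the cheapest deployment that satisfies (2), so the optimum of (2) is a lower bound for it.

## 4 An Offline Approximation Algorithm

The algorithm has four steps.

*Step 1. Solving the LP and Choosing Sizes.* Compute an optimal solution $\tilde x$ of (2), and let $C=c\cdot\tilde x$. Define the *size* of a pair by
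$$p_{ij}=\max_k \frac{r^k_{ij}}{R^k_i}.$$
By (1), we have $0\le p_{ij}\le 1$. A maximum of nonnegative numbers is at most their sum, so every platform $i$ satisfies
$$\sum_j p_{ij}\tilde x_{ij}\le\sum_{k=1}^d\sum_j\frac{r^k_{ij}}{R^k_i}\,\tilde x_{ij}\le d. \tag{3}$$

*Step 2. Making Copies.* Let $1/\varepsilon$ be the product of the denominators of $C$, all $c_{ij}$ and all $p_{ij}$. Each of these numbers is then an integer multiple of $\varepsilon$. Let $N$ be the least power of two such that
$$N\varepsilon>n+\sum_{i,j}c_{ij}, \tag{4}$$
and set $y_{ij}=\lceil N\tilde x_{ij}\rceil$. We view $y_{ij}$ as the number of copies of VNF $j$ on platform $i$.

*Step 3. Halving.* To divide $y$ by two, we must decide which odd entries to round up. The following lemma makes this choice.

**Lemma 1.** *For any integer matrix $y$, there is a matrix $s$, equal to $\pm1$ at the odd entries of $y$ and to $0$ elsewhere, such that*
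$$\Big|\sum_i s_{ij}\Big|\le 1\quad\forall j,\qquad\qquad \Big|\sum_j p_{ij}s_{ij}\Big|\le 1\quad\forall i.$$

**Proof.** In each column, pair up the odd entries arbitrarily, leaving at most one over. In each row, list the odd entries by nonincreasing size $p_{ij}$, and pair the first with the second, the third with the fourth, and so on.

Regard the pairs as the edges of a graph. Every entry has at most one row partner and one column partner. Hence the components are paths and cycles, and the cycles are even because the two kinds of edges alternate. Assign signs alternately along each component, so that partners receive opposite signs.

In a column, the pairs cancel, which gives the first bound. In a row, let $a_1\ge a_2\ge\cdots$ be the sizes of the odd entries, followed by zeros. The signed sum has absolute value at most
$$(a_1-a_2)+(a_3-a_4)+\cdots\le a_1\le 1. \qquad\square$$

The matrix $-s$ has the same properties, so we may assume $c\cdot s\le 0$. We replace $y$ by $(y+s)/2$ and $N$ by $N/2$, and repeat until $N=1$. The entries of $y$ remain nonnegative integers.

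*Step 4. Deploying.* Place each VNF $j$ on any platform $i$ with $y_{ij}\ge 1$.

As an example of one round of Step 3, take two platforms, three VNFs and $N=4$. Suppose that the VNFs, by decreasing size, are $1,2,3$ on the first platform and $2,3,1$ on the second, and that
$$y=\begin{pmatrix}3&1&1\\1&3&3\end{pmatrix}.$$
The pairs form the single path $(2,1),(1,1),(1,2),(2,2),(2,3),(1,3)$. Its two alternating signings give the halves
$$\begin{pmatrix}2&0&1\\0&2&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&1&0\\1&1&2\end{pmatrix}.$$
Each contains two copies of every VNF, and we keep the cheaper one.

**Algorithm 1. Deployment by Repeated Halving**

> **Input:** An instance of MVDP for which (2) is feasible.
>
> **Output:** A deployment $x$.
>
> 1. Solve (2) to obtain $\tilde x$, and compute $p$, $\varepsilon$ and $N$.
> 2. Set $y\leftarrow\lceil N\tilde x\rceil$.
> 3. While $N>1$: take $s$ from Lemma 1 with $c\cdot s\le0$, and set $y\leftarrow(y+s)/2$ and $N\leftarrow N/2$.
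> 4. Return any deployment $x\le y$.

We first bound the running time.

**Theorem 1.** *Algorithm 1 runs in polynomial time. After solving one LP, it performs $\mathcal O(mn(d+\log n+b))$ arithmetic operations, where the number $b$ of halving rounds is polynomial in the input length.*

**Proof.** A rational optimum of (2) can be found in polynomial time. The integer $1/\varepsilon$ is a product of at most $2mn+1$ integers of polynomial length. Hence the initial value $N=2^b$ has polynomial length, as do the entries of $y$, which never increase. Computing the sizes and sorting each row once takes $\mathcal O(mn(d+\log n))$ operations. Each round forms the pairs and traverses their paths and cycles in $\mathcal O(mn)$ operations. $\square$

We now prove the main theorem. Conditions (R1) and (R2) are those of [1, Theorem 3].

**Theorem 2.** *In the model of Section 3, with (2) feasible over the admissible pairs, Algorithm 1 is a $(1,d+1)$-bicriteria approximation. It returns a deployment $x$ such that*
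$$\text{(R1)}\quad c\cdot x\le c\cdot\tilde x,\qquad\qquad \text{(R2)}\quad \sum_j r^k_{ij}x_{ij}\le(d+1)R^k_i\quad\forall i,k.$$

**Proof.** We claim that the current $y$ and $N$ always satisfy, for all $i$ and $j$,
$$\sum_i y_{ij}\ge N,\qquad c\cdot y<N(C+\varepsilon),\qquad \sum_j p_{ij}y_{ij}<N(d+\varepsilon)+1. \tag{5}$$
Initially $N\tilde x_{ij}\le y_{ij}\le N\tilde x_{ij}+1$. Thus the column sums are at least $N$, the cost is at most $NC+\sum_{i,j}c_{ij}$, and by (3) each row has total size at most $Nd+n$. So (5) follows from (4).

Now consider a round, in which $N$ is even and $y'=(y+s)/2$. By Lemma 1, each column sum of $y'$ is at least $(N-1)/2$. Being an integer, it is at least $N/2$. Moreover, $c\cdot s\le0$ and Lemma 1 give
$$c\cdot y'\le\frac{c\cdot y}{2}<\frac N2(C+\varepsilon),\qquad \sum_j p_{ij}y'_{ij}\le\frac{\sum_j p_{ij}y_{ij}+1}{2}<\frac N2(d+\varepsilon)+1.$$
This proves the claim.

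At the end $N=1$. Every column of $y$ has a positive entry, so a deployment $x\le y$ exists. As costs and sizes are nonnegative, (5) gives
$$c\cdot x<C+\varepsilon,\qquad \sum_j p_{ij}x_{ij}<d+1+\varepsilon.$$
Both sides of each inequality are integer multiples of $\varepsilon$. Hence $c\cdot x\le C$ and $\sum_jp_{ij}x_{ij}\le d+1$. The first inequality is (R1). The second implies (R2), because $r^k_{ij}\le p_{ij}R^k_i$. $\square$

The proof of (R1) and (R2) uses only that $\tilde x$ is rational and feasible. For $d=1$, it gives the $(1,2)$ guarantee of [2] for the generalized assignment problem. Unlike the number of operations in the matching-based rounding, the number of halving rounds depends on the bit length of the data.

## 5 An Online Algorithm

In the online problem, VNFs arrive one at a time and must be placed on arrival. An algorithm is $(\alpha,\beta)$-competitive if it pays at most $\alpha$ times the offline optimum and uses at most $\beta$ times each capacity.

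**Theorem 3.** *In the model of Section 3, with (2) feasible over the admissible pairs, placing each VNF on its cheapest admissible platform is $(1,n)$-competitive.*

**Proof.** Every solution of (2) pays at least the cheapest admissible cost for each VNF, so the rule pays at most the optimum. A platform receives at most $n$ VNFs, and by (1) each uses at most $R_i^k$ units of resource $k$. $\square$

This gives the competitive guarantee of [1, Theorem 5], with a different algorithm. It also shows that the lower bound $\beta=\Omega(n\log n)$, stated without proof in [1, Theorem 4], does not hold in this model.

## 6 Conclusion

We gave an elementary proof of the $(1,d+1)$-bicriteria approximation for MVDP, under the assumptions of the original result. Each bound has a simple source. The cost does not grow because we always keep the cheaper half. The term $d$ comes from measuring a VNF by its largest normalized demand. The extra $1$ is the sum $\tfrac12+\tfrac14+\cdots$ of the halving errors.

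## References

[1] J. Zheng, Z. Zhang, Q. Ma, X. Gao, C. Tian, and G. Chen, "Multi-resource VNF deployment in a heterogeneous cloud," *IEEE Trans. Comput.*, vol. 71, no. 1, 2022, doi: 10.1109/TC.2020.3042247.

[2] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, pp. 461–474, 1993.

[3] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, "Global wire routing in two-dimensional arrays," *Algorithmica*, vol. 2, pp. 113–129, 1987.

[4] L. C. Lau, R. Ravi, and M. Singh, *Iterative Methods in Combinatorial Optimization*. Cambridge, UK: Cambridge Univ. Press, 2011.

[5] A. Linhares, N. Olver, C. Swamy, and R. Zenklusen, "Approximate multi-matroid intersection via iterative refinement," 2018, arXiv:1811.09027.

[6] J. Beck and J. Spencer, "Well distributed 2-colorings of integers relative to long arithmetic progressions," *Acta Arith.*, vol. 43, pp. 287–298, 1984.

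[7] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *Eur. J. Combin.*, vol. 7, no. 2, pp. 151–160, 1986.

[8] B. Doerr, T. Friedrich, C. Klein, and R. Osbild, "Unbiased matrix rounding," 2006, arXiv:cs/0604068.

[9] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov, "Closing Open Shop up to constant factors," 2026, arXiv:2611.38982.

[10] N. Alon, "A simple algorithm for edge-coloring bipartite multigraphs," *Inf. Process. Lett.*, vol. 85, no. 6, pp. 301–302, 2003.

[11] E. Cohen, "Approximate max-flow on small depth networks," *SIAM J. Comput.*, vol. 24, no. 3, pp. 579–597, 1995.

[12] N. Bansal, L. Rohwedder, and O. Svensson, "Flow time scheduling and prefix Beck-Fiala," 2022, arXiv:2202.02217.
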